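# Sharp Step-Size Limits for the Rescaled Power-Based EM Algorithm in Thin-Ray Tomography

Claude

*Autonomous unpublished manuscript*

The maximum-likelihood expectation-maximization (ML-EM) algorithm can be accelerated by raising its correction factor to a constant power $h$ and then restoring the total count. We determine how large $h$ can be. Suppose that the rays are straight and thin compared with the image, and that the counts are not concentrated near a hyperplane. Up to an explicit correction for ray thickness, the iteration is then unstable for $h>8$ in the plane and for $h>6$ in space, for arbitrary nonnegative ray weights and positive data. Both constants are sharp for local stability. The limits extend to ordered subsets under arbitrary switching, although not to every fixed cyclic order, and they have sharp counterparts for multiplicative Runge-Kutta methods. We also consider rescaling $k$ fixed regions separately. For one subset, exact data, and sufficiently fine discretizations of an image density in $d\ge2$ dimensions, a stable power is at most of order $k^{1/d}$, and suitable systems attain this order.

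## 1. Introduction

The ML-EM algorithm [1] and its ordered-subsets variant, OS-EM [2], reconstruct an image by repeated multiplicative corrections. Raising the correction to a power $h>1$ speeds them up, provided that the iteration stays stable [3, 4].

Tateishi, Yamaguchi, Abou Al-Ola, and Yoshinaga [5] identified $h$ as the step size in a multiplicative Euler discretization of a continuous-time image reconstruction (CIR) system. For consistent data and balanced subsets, they found a common Lyapunov function for that system. They tested two ways of tolerating larger steps: rescaling to the measured total count, at $h=2.2$, and a third-order Runge-Kutta (RK) method, up to $h=2.4$. They noted the lack of a theory for such steps.

Local convergence of relaxed EM for step sizes below two is classical [6], as is the description of EM by the spectrum of its linearization [7]; see [8] for a recent treatment. Rescaling removes the leading eigenvalue, so the admissible step depends on the second one. For general nonnegative matrices, that eigenvalue can be arbitrarily small. We know of no earlier limit on the rescaled step that is independent of the weights and the image.

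In this paper, we show that the straightness of the rays imposes such a limit. For ideally thin rays in $\mathbb R^d$ and a nondegenerate image, the second eigenvalue is at least $(d-1)/(2d)$. The bound allows fan and cone beams, attenuation, unequal detector efficiencies, and noise, and we prove it with an explicit error term for thick rays (Theorem 3). It cannot be improved (Theorem 7). We then determine, up to constants depending on $d$, how much can be gained from $k$ rescaling factors (Theorems 5 and 8).

Our main tool is the radial isotropic position of Tyler [9] and Forster [10]. Balancing a measure to produce test functions for an eigenvalue is due to Hersch [11], with a projective version in [12]. Forster's method was linked to spectral gaps in [13]. The closest geometric argument we know is that of Kroeker and Lund [14], who combine isotropic position with rank-two estimates to count point-line incidences. Our extremal example is the great-circle transform of Funk [15]. Regional rescaling resembles coarse-mesh rebalancing in transport theory [16], and our use of polynomials to analyze it is modeled on polynomial partitioning [17].

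## 2. System Description

Let $A\in\mathbb R_+^{I\times J}$ be the projection matrix and $y\in\mathbb R_{++}^I$ the data. The rows are divided into subsets $B^1,\dots,B^M$, giving blocks $A^m$ and $y^m$. No block $A^m$ has a zero row or column. Put

$$
s_j^m=\sum_{i\in B^m}A_{ij},\qquad Y^m=\sum_{i\in B^m}y_i,\qquad r_j^m(x)=\frac1{s_j^m}\sum_{i\in B^m}\frac{A_{ij}y_i}{(Ax)_i}. \tag{1}
$$

The subsets are *balanced* if the vectors $s^m$ are proportional. The $m$th CIR subsystem is

$$
\frac{d}{dt}\log x_j=\log r_j^m(x). \tag{2}
$$

A multiplicative RK method is an explicit RK method applied in the variables $\log x_j$. The Euler method gives the power-based step $x_j\mapsto x_jr_j^m(x)^h$. We consider methods whose stability polynomial $R$ satisfies, for some $\beta>0$,

$$
|R(-t)|<1\quad(0<t<\beta),\qquad |R(-t)|>1\quad(t>\beta). \tag{3}
$$

For the Euler method, $\beta=2$. For the third-order method of [5], $R(-t)=1-t+t^2/2-t^3/6$ and $\beta=2.5127\ldots$.

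The *rescaled step* $\Phi^m$ is one step of size $h$, followed by scalar multiplication onto

$$
\Delta^m=\Big\{x\ge0:\sum_js_j^mx_j=Y^m\Big\}.
$$

It satisfies $\Phi^m(cx)=\Phi^m(x)$ for $c>0$. *Stability under arbitrary switching* means Lyapunov stability, uniformly over all sequences of subsets. We omit $m$ when discussing one subsystem.

An *equilibrium* is a vector $e\ge0$ with $Ae>0$ and $r_j(e)=1$ whenever $e_j>0$. Every maximum-likelihood image of the subsystem is one. An equilibrium lies in $\Delta$ and defines a random ray-pixel pair $(i,j)$ with law

$$
\pi(i,j)=\frac{y_iA_{ij}e_j}{Y(Ae)_i}. \tag{4}
$$

Its marginals are $y_i/Y$ and $s_je_j/Y$. We write $\|\cdot\|$ for the associated $L^2$ and operator norms, and $|\cdot|$ for Euclidean and Frobenius norms. For functions on the support of $e$, define

$$
Tf(i)=\mathbb E[f(j)\mid i],\qquad P=T^*T,\qquad \kappa=\sup_{\mathbb Ef=0,\ \|f\|\le1}\|Tf\|^2. \tag{5}
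$$

Then $0\le P\le\mathrm{Id}$, $P1=1$, and $\kappa$ is the second eigenvalue of $P$. Differentiating (1) gives

$$
-\frac{\partial\log r_j}{\partial\log x_{j'}}=\sum_i\frac{A_{ij}y_i}{s_jr_j(x)(Ax)_i}\cdot\frac{A_{ij'}x_{j'}}{(Ax)_i}=:P(x)_{jj'}, \tag{6}
$$

and $P(e)=P$ on the support of $e$. In logarithmic coordinates on that support, an RK step therefore has derivative $R(-hP)$ at $e$. Rescaling has derivative $f\mapsto f-\mathbb Ef$. Hence the derivative of $\Phi$ along the face of $\Delta$ containing $e$ is

$$
R(-hP)\quad\text{on }\{f:\mathbb Ef=0\}. \tag{7}
$$

Without rescaling, the constant function has multiplier $R(-h)$, so the step is limited to $\beta$. The steps $2.2$ and $2.4$ used in [5] lie between the Euler and third-order values of $\beta$.

We finally describe the geometry. Let $d\ge2$. Pixel $j$ has a position $p_j\in\mathbb R^d$, and ray $i$ has a line $\ell_i$. The *ray thickness* $\delta$ is defined by

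$$
\delta^2=\mathbb E\operatorname{dist}(p_j,\ell_i)^2 .
$$

If each ray sees only pixels within distance $\delta_0$ of its line, then $\delta\le\delta_0$ for all data. A number $w>0$ is a *width* of $e$ if

$$
\mathbb E\,\frac{w^2}{w^2+\operatorname{dist}(p_j,H)^2}\le\frac1{d+1}\quad\text{for every affine hyperplane }H. \tag{8}
$$

We then put

$$
\varepsilon=\frac{d+1}{d-1}\cdot\frac{\delta^2}{w^2}. \tag{9}
$$

Some such condition is needed: a single ray that sees every pixel gives $\kappa=0$.

## 3. Theoretical Results

We first show that $\kappa$ governs the nonlinear iteration. Parts (a) and (b) below follow the standard argument for avoidance of unstable fixed points; compare [18]. Part (c) uses the Lyapunov function of [5],

$$
V(x)=\sum_j\Big(\sum_{i=1}^IA_{ij}\Big)\Big(e_j\log\frac{e_j}{x_j}+x_j-e_j\Big).
$$

**Proposition 1.**

*(a) If an equilibrium $e$ of a subsystem satisfies $h\kappa>\beta$, then it has a neighborhood in $\Delta$ that almost every orbit of $\Phi$ starting there leaves.*

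*(b) For $M=1$ and the Euler method, the positive initial values whose orbits converge to some equilibrium with $h\kappa>2$ form a Lebesgue null set.*

*(c) Suppose that the subsets are balanced, $e>0$ is the unique solution of $Ax=y$, and $h\kappa^m<\beta$ for all $m$. Then $V$ is a local common Lyapunov function for the maps $\Phi^m$ on their common simplex. The solution is stable under arbitrary switching and locally attracting under cyclic switching.*

*Proof.* (a) Since all $r_j(e)$ are positive, $\Phi$ extends smoothly to a neighborhood of $e$ in the affine hull of $\Delta$. By (3) and (7), $D\Phi(e)$ has an eigenvalue of modulus greater than one.

Split the tangent space as $E_u\oplus E_c$, according as the eigenvalues have modulus greater than one or not. Choose norms for which $D\Phi(e)$ expands $E_u$ by at least $a$ and has norm at most $a'$ on $E_c$, where $a>a'>1$. Use their maximum on the sum. On a small closed ball about $e$, the nonlinear remainder has Lipschitz constant $\gamma<(a-a')/2$.

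If two points of the ball differ by $z$ with $|z_u|\ge|z_c|$, their images differ by $z'$ with

$$
|z'_u|\ge(a-\gamma)|z_u|\ge|z'_c|.
$$

As $a-\gamma>1$, two distinct points differing by a vector in $E_u$ cannot both stay in the ball forever. The closed set $Z_e$ of points that stay forever thus meets each translate of $E_u$ at most once. It is null by Fubini's theorem.

(b) We may assume $h>2$. Countably many of the open balls from (a) cover all the equilibria in question. An orbit converging to one of these equilibria eventually enters one of the corresponding sets $Z_e$. It therefore suffices to show that preimages of null sets under $\Phi$ are null in the open simplex. Since $\Phi$ is analytic, this holds if its Jacobian determinant is not identically zero.

In logarithmic coordinates modulo constants, the derivative is induced by $\mathrm{Id}-hP(x)$. Take $x_j$ proportional to $t^j$ and let $t\to0$. Let $b(i)$ be the smallest index with $A_{i,b(i)}>0$. The second factor in (6) tends to the indicator of $j'=b(i)$. The first factor concentrates on those rays that maximize $b(i)$ subject to $A_{ij}>0$, and this maximum is at most $j$. Hence $P(x)$ tends to a triangular matrix with entries in $\{0,1\}$. The determinant of $\mathrm{Id}-hP(x)$ tends to a power of $1-h$, which is nonzero.

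(c) Balance and consistency make the simplices $\Delta^m$ equal. Fix $m$, and multiply $V$ by a positive constant so that its weights are $s_j^m$. Put

$$
D(x)=V(x)-V(\Phi^m x),\qquad Z=\{x>0:A^mx=y^m\}.
$$

Each $x\in Z$ is an equilibrium, so $D(x)=0$. Let $T_x$ and $P_x$ be its operators (5). For a tangent vector $(x_jf_j)_j$, write $f-R(-hP_x)f=P_xg$, which is possible because $R(0)=1$. The derivative of $D$ in this direction is

$$
\sum_js_j^m(x_j-e_j)(P_xg)_j=\sum_{i\in B^m}(A(x-e))_i\,(T_xg)_i=0.
$$

At $e$, the Hessian of $D$ is $Y^m(\|f\|^2-\|R(-hP)f\|^2)$. This is positive unless $Pf=0$, that is, unless the direction is tangent to $Z$. Taylor's formula transverse to $Z$ now gives, near $e$ and for some $c>0$,

$$
V(\Phi^mx)\le V(x)-c\,|A^mx-y^m|^2. \tag{10}
$$

Small sublevel sets of $V$ are therefore invariant under every $\Phi^m$, which proves stability. Along an orbit in such a set, the residual of the active subset tends to zero. So does the step, since $|\Phi^mx-x|=O(|A^mx-y^m|)$. Under cyclic switching, every cluster point then solves all the blocks and equals $e$. □

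The next proposition is known [9, 10]. We include a proof of the form we need.

**Proposition 2.** *Let $X$ be a nonzero random vector in $\mathbb R^N$ that lies in each linear hyperplane with probability less than $1/N$. There is an invertible $L$ such that $U=LX/|LX|$ satisfies $\mathbb E\,UU^\top=\mathrm{Id}/N$.*

*Proof.* Assume $|X|=1$. By compactness of the sphere, there are $t\in(0,1)$ and $\eta<1/N$ such that $\Pr(|v\cdot X|\le t)\le\eta$ for all unit vectors $v$.

Let $\det L=1$, and let $b\ge1$ be the largest singular value of $L$. Always $|LX|\ge b^{1-N}$, and $|LX|\ge bt$ with probability at least $1-\eta$. Hence

$$
\mathbb E\log|LX|\ge(1-N\eta)\log b+\log t.
$$

The left side therefore has a minimizer $L$ of determinant one. Differentiating along $\exp(\tau S)L$ gives $\mathbb E\,U^\top SU=0$ for every symmetric traceless $S$. Thus $\mathbb E\,UU^\top$ is a scalar matrix, and its trace is one. □

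We can now prove the main bound.

**Theorem 3.** *Let $e$ be an equilibrium of a subsystem, having a width for which $\varepsilon<1$. Then*

$$
\kappa\ge\frac{d-1}{2d}(1-\varepsilon)^2. \tag{11}
$$

*Consequently, if*

$$
h>\frac{2d\,\beta}{(d-1)(1-\varepsilon)^2}, \tag{12}
$$

*then $e$ is unstable for the rescaled step of that subsystem, and so is not stable under arbitrary switching. For $M=1$ and the Euler method, the positive initial values whose orbits converge to any equilibrium satisfying these conditions form a null set.*

*Proof.* Put $n=d+1$, $p=p_j$, and $X=(1,p)$. By (8), each affine hyperplane contains $p$ with probability strictly less than $1/n$. Take $L$ and $U$ from Proposition 2.

We first bound the distortion caused by $L$. Write $LX=l_0+L_1p$, and let $p_0$ minimize $|l_0+L_1p|$ over $\mathbb R^d$. Then

$$
LX=cv+L_1(p-p_0),
$$

where $c>0$ and $v$ is a unit vector orthogonal to the range of $L_1$. Let $b$ be the largest singular value of $L_1$. Let $H$ be the hyperplane through $p_0$ normal to a corresponding right singular vector. Isotropy gives

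$$
\frac1n=\mathbb E(v\cdot U)^2\le\mathbb E\,\frac{(c/b)^2}{(c/b)^2+\operatorname{dist}(p,H)^2}.
$$

The right side is strictly increasing in $c/b$, so (8) implies $c/b\ge w$.

Let $Q_i$ be the orthogonal projection onto the two-dimensional space spanned by $\{L(1,z):z\in\ell_i\}$. If $z$ is the point of $\ell_i$ nearest to $p$, then

$$
|U-Q_iU|\le\frac{|L_1(p-z)|}{|LX|}\le\frac bc\,|p-z|\le\frac{\operatorname{dist}(p,\ell_i)}w. \tag{13}
$$

Define matrix-valued functions of the pixel and of the ray by

$$
F=UU^\top-\frac1n\mathrm{Id},\qquad G=Q_i-\frac2n\mathrm{Id}.
$$

They satisfy

$$
\mathbb EF=0,\qquad |F|^2=\frac{n-1}n,\qquad |G|^2=\frac{2(n-2)}n,\qquad \langle F,G\rangle=\frac{n-2}n-|U-Q_iU|^2. \tag{14}
$$

Apply (5) to each entry of $F$. Together with (13) and the Cauchy-Schwarz inequality, this gives

$$
\frac{n-2}n(1-\varepsilon)\le\mathbb E\langle F,G\rangle=\mathbb E\langle TF,G\rangle\le\Big(\kappa\,\frac{n-1}n\cdot\frac{2(n-2)}n\Big)^{1/2}.
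$$

Squaring proves (11). The remaining assertions follow from Proposition 1. □

As $\varepsilon\to0$, the limit (12) for the Euler method is $8$ in the plane and $6$ in space. For the rescaled third-order method, the limits are approximately $10.05$ and $7.54$. Escape occurs in finite time, so requiring every subset to be used infinitely often does not restore stability under arbitrary switching.

## 4. Regional Rescaling

Rescaling gives the image the total count that an ordinary EM step would give it. The same can be done region by region, without any additional projection.

Let $M=1$, $h\ge1$, and $y=Ae$ with $e>0$. Partition the pixels into regions $C_1,\dots,C_k$, and define

$$
\Psi(x)_j=x_jr_j(x)^h\,\frac{\sum_{j'\in C_b}s_{j'}x_{j'}r_{j'}(x)}{\sum_{j'\in C_b}s_{j'}x_{j'}r_{j'}(x)^h},\qquad j\in C_b. \tag{15}
$$

For $k=1$, this is the rescaled Euler step. Let $\Pi$ be conditional expectation given the region, and put

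$$
\Pi^\perp=\mathrm{Id}-\Pi,\qquad \kappa_\perp=\|T\Pi^\perp\|^2.
$$

**Proposition 4.** *The fixed point $e$ of $\Psi$ is unstable if $h\kappa_\perp>2$. It is locally asymptotically stable if $A$ has full column rank and $(h-1)\kappa_\perp<1$.*

*Proof.* By (6), the derivative of (15) in logarithmic coordinates is $\mathrm{Id}-(\Pi+h\Pi^\perp)P$. The operator $(\Pi+h\Pi^\perp)P$ has the same eigenvalues as

$$
P^{1/2}(\Pi+h\Pi^\perp)P^{1/2}=P+(h-1)P^{1/2}\Pi^\perp P^{1/2}.
$$

The largest lies between $h\kappa_\perp$ and $1+(h-1)\kappa_\perp$. All are positive when $A$ has full column rank. Both assertions follow by linearization. □

To let the resolution increase, we use a continuous model. An *incidence law* is the law of a random point $p\in\mathbb R^d$ and a random line $\ell\ni p$, where $p$ has a density. No regularity is required of $\ell$. The definitions of $T$, $P$, and $\kappa_\perp$ carry over, with $Tf=\mathbb E[f(p)\mid\ell]$.

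A *discretization* consists of finite Borel partitions of the points into pixels and of the lines into bins, with null cells discarded. It defines

$$
e_j=\Pr(p\in\text{pixel }j),\qquad A_{ij}=\Pr(\ell\in\text{bin }i\mid p\in\text{pixel }j),\qquad y=Ae.
$$

Then (4) is the joint law of the bin and the pixel. A sequence of discretizations is *refining* if its partitions are nested and generate the Borel sets, up to null sets.

**Theorem 5.** *Fix an incidence law and a partition of $\mathbb R^d$ into $k$ regions of positive probability. Put $q=\lceil(4\,d!\,k)^{1/d}\rceil$. Then*

$$
\kappa_\perp\ge\frac1{2q}. \tag{16}
$$

*If $h>4q$, the solution is unstable for $\Psi$ in all sufficiently late members of any refining sequence in which each pixel lies in one region.*

*Proof.* Let $\varphi_b=1_{C_b}/\sqrt{\Pr(C_b)}$ and $S=\sum_b\|T\varphi_b\|^2=\operatorname{tr}(\Pi P)$. We prove two inequalities involving $S$.

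First, apply Proposition 2 to $(1,p)$ conditioned on $C_b$. Define $n$, $F$, and $G$ as in Theorem 3. The entries of $\varphi_bF$ have mean zero on every region. Since $p\in\ell$, (14) gives

$$
\langle T(\varphi_bF),G\rangle=\frac{n-2}n\,T\varphi_b.
$$

By the Cauchy-Schwarz inequality,

$$
\kappa_\perp\frac{n-1}n\ge\mathbb E|T(\varphi_bF)|^2\ge\frac{n-2}{2n}\|T\varphi_b\|^2.
$$

As $n\ge3$, summing over the regions yields

$$
S\le4k\,\kappa_\perp. \tag{17}
$$

Second, let $X$ be the vector of all monomials in $p$ of degree less than $q$. Its dimension is

$$
N=\binom{q-1+d}d\ge\frac{q^d}{d!}\ge4k.
$$

Nonzero polynomials vanish with probability zero, so Proposition 2 supplies an isotropic unit vector $U(p)\in\mathbb R^N$. Along a line, $U(p)$ stays in a subspace of dimension at most $q$. Hence $\mathbb E[UU^\top\mid\ell]$ is positive semidefinite with trace one and rank at most $q$. Its squared Frobenius norm is therefore at least $1/q$.

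Let $K$ be the integral operator, with respect to the law of $p$, whose kernel is $N(U(p)\cdot U(p'))^2$. It is positive semidefinite, of finite rank, and of trace $N$. Its kernel is symmetric and nonnegative, and integrates to one in each variable by isotropy. Thus $K\le\mathrm{Id}$. Moreover,

$$
\operatorname{tr}(KP)=N\,\mathbb E\big|\mathbb E[UU^\top\mid\ell]\big|^2\ge\frac Nq.
$$

The eigenvalues of $K$ lie in $[0,1]$ and sum to $N$, so $K$ is a convex combination of orthogonal projections of rank $N$. The range of each lies in $\operatorname{ran}\Pi\oplus W$ for some $W\subset\ker\Pi$ of dimension at most $N$. The compression of $P$ to this sum has trace at most $S+N\kappa_\perp$. Since $P\ge0$,

$$
\frac Nq\le S+N\kappa_\perp. \tag{18}
$$

Combining (17), (18), and $4k\le N$ proves (16).

If $h>4q$, choose $f$ with $\Pi f=0$ and $h\|Tf\|^2>2\|f\|^2$. Its pixel averages $f_\nu$ also satisfy $\Pi f_\nu=0$. By martingale convergence, $f_\nu\to f$, and the bin averages of $Tf_\nu$ tend to $Tf$, both in $L^2$. The strict inequality therefore holds in all sufficiently late discretizations, and Proposition 4 applies. □

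## 5. Extremal Examples

One incidence law shows that both bounds are sharp. Choose $U=(U_0,\dots,U_d)$ uniformly on $S^d$, and choose $U'$ uniformly among the unit vectors orthogonal to $U$. Let $p=(U_1,\dots,U_d)/U_0$, and let $\ell$ be the image, under the same central projection, of the great circle through $U$ and $U'$. We call this the *spherical law*. Given $\ell$, the vector $U$ is uniform on that circle.

For $d=2$, it describes a parallel-beam scanner. Let $\theta$ be the view angle, $s$ the detector offset, and $t$ the arclength along the ray. The lines have density proportional to $(1+s^2)^{-3/2}$, and the angle along the great circle is $\arctan(t/\sqrt{1+s^2})$. The joint law is thus proportional to

$$
\frac1{1+s^2}\cdot\frac1{1+|p|^2}\,d\theta\,ds\,dt.
$$

The image is $1/(1+|p|^2)$, and the detector efficiency is $1/(1+s^2)$.

In any dimension, functions of $p$ correspond to even functions on $S^d$, and

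$$
Pf(U)=\mathbb E\big[f(U\cos\phi+U'\sin\phi)\mid U\big],
$$

where $\phi$ is an independent uniform angle. This operator commutes with rotations, so it acts by a scalar $\kappa_a$ on spherical harmonics of degree $2a$.

Put $\alpha=(d-1)/2$. Evaluating a zonal harmonic at its pole shows that $\kappa_a$ is the mean of the Gegenbauer ratio $C_{2a}^\alpha(\cos\phi)/C_{2a}^\alpha(1)$. The generating function $(1-ze^{\mathrm i\phi})^{-\alpha}(1-ze^{-\mathrm i\phi})^{-\alpha}$ then gives

$$
\kappa_a=\Big(\frac{(\alpha)_a}{a!}\Big)^2\frac{(2a)!}{(2\alpha)_{2a}}=\frac{(\alpha)_a\,(1/2)_a}{(\alpha+1/2)_a\,a!}, \tag{19}
$$

where $(\cdot)_a$ is the rising factorial. These numbers are positive and decreasing, with

$$
\kappa_1=\frac{d-1}{2d},\qquad \kappa_a=O_d(1/a). \tag{20}
$$

We next pass to finite systems with a bounded field of view.

**Proposition 6.** *Fix $\tau>0$ and a partition into $k\ge1$ regions of positive probability. Let $\kappa_\perp^0$ be the value of $\kappa_\perp$ for the spherical law. After conditioning $p$ on a sufficiently large cube, there are arbitrarily fine discretizations, with each pixel inside one region, such that $A$ has full column rank, $\kappa_\perp\le\kappa_\perp^0+\tau$, and $\varepsilon<\tau$.*

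*Proof.* For $0<\gamma<1$, the cube $\Omega=[-\gamma^{-2},\gamma^{-2}]^d$ contains $p$ whenever $|U_0|\ge\gamma^2$. Put $g(\ell)=\Pr(p\in\Omega\mid\ell)$. For $f$ supported in $\Omega$, the Rayleigh quotient in the conditioned model is

$$
\frac{\mathbb E[(Tf)^2/g]}{\|f\|^2}, \tag{21}
$$

where all quantities refer to the spherical law and $0/0=0$.

Call a line *good* if the zeroth coordinate reaches $\gamma$ on its great circle. On a good line,

$$
1-g\le\Pr(|\cos\phi|<\gamma)\le\gamma.
$$

Given $U$, we have $U_0'=\sqrt{1-U_0^2}\,\xi$, where $\xi$ is distributed as a coordinate of a uniform point on $S^{d-1}$. The maximum of the zeroth coordinate on the circle is $(U_0^2+U_0'^2)^{1/2}\ge|\xi|$. Hence, given any $p$, the line fails to be good with probability at most $\eta(\gamma)=\Pr(|\xi|<\gamma)$, which tends to zero with $\gamma$.

On the lines that are not good, use $(Tf)^2/g\le\mathbb E[f^2\mid\ell]$. It follows that (21) is at most

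$$
\frac{\|Tf\|^2}{(1-\gamma)\|f\|^2}+\eta(\gamma).
$$

A function with zero regional means in the conditioned model also has zero regional means after extension by zero. Thus $\kappa_\perp\le\kappa_\perp^0+\tau$ for small $\gamma$. Fix such a $\gamma$, small enough that every region meets $\Omega$ with positive probability.

Divide $\Omega$ into small cubes, cut along the regions. Restricting to pixel functions and averaging over bins cannot increase $\kappa_\perp$. By (19), $T$ is injective, and hence so is the conditioned operator. The pixel functions form a finite-dimensional space, so injectivity on them survives sufficiently fine binning. This says that $A$ has full column rank.

Finally, choose $p_j$ in each pixel and $\ell_i$ in each bin. The lines meeting $\Omega$ form a compact space, so $\delta\to0$ as the cells shrink. The conditioned point has bounded density and bounded support. Therefore some $w>0$ makes the expectation in (8), with $p$ in place of $p_j$, at most $1/(2d+2)$ for every $H$. The integrand is $1/w$-Lipschitz in $p$, so this $w$ is a width for all sufficiently small pixels. Hence $\varepsilon\to0$. □

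**Theorem 7.** *Let $d\ge2$, $M\ge1$, and $0<h<2d\beta/(d-1)$, for a method satisfying (3). There are systems with $M$ balanced subsets, a unique solution $e>0$, and arbitrarily small $\varepsilon$, for which $e$ is stable for the rescaled method under arbitrary switching and locally attracting under cyclic switching.*

*Proof.* Apply Proposition 6 with $k=1$, so that $\kappa_\perp=\kappa$. By (20), a small $\tau$ gives $h\kappa<\beta$. Use a copy of this system for each subset, and apply Proposition 1(c). □

**Theorem 8.** *For each $d\ge2$, there is $c_d>0$ with the following property. For every $k$, some incidence law and some $k$ regions admit arbitrarily fine discretizations for which the solution is unique and locally asymptotically stable for $\Psi$ whenever $1\le h\le1+c_dk^{1/d}$.*

*Proof.* By Propositions 4 and 6, it suffices to find regions with $\kappa_\perp^0\le Ck^{-1/d}$. Here and below, constants depend only on $d$. Since $\kappa_\perp^0\le1$, we may assume that $k$ is large.

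Take the Voronoi cells of a maximal $t$-separated set in $S^d/\{\pm1\}$, with $t=C_1k^{-1/d}<1/2$. Each cell has diameter at most $2t$ and probability at least $ct^d$. For suitable $C_1$, there are at most $k$ cells. Subdivision cannot increase $\kappa_\perp^0$, so it is enough to treat these cells.

The Poisson kernel

$$
K_t(u,v)=\frac{1-(1-t)^2}{|(1-t)u-v|^{d+1}}
$$

multiplies harmonics of degree $2a$ by $(1-t)^{2a}$. After averaging over $\pm v$, it is at least $c't^{-d}$ whenever $u$ and $v$ belong to the same cell. Let $g=\sum_ag_a$ be the harmonic expansion of an even function. With normalized spherical measure,

$$
\begin{aligned}
\|\Pi^\perp g\|^2&=\sum_b\frac1{2\Pr(C_b)}\iint_{C_b\times C_b}(g(u)-g(v))^2\,du\,dv\\
&\le C_2\iint K_t(u,v)(g(u)-g(v))^2\,du\,dv\\
&=2C_2\sum_a\big(1-(1-t)^{2a}\big)\|g_a\|^2\le4C_2t\sum_aa\|g_a\|^2.
\end{aligned}
$$

Taking $g=P^{1/2}f$ and using (20), we obtain $\kappa_\perp^0=\|\Pi^\perp P^{1/2}\|^2\le C_3t$. □

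The last example shows that arbitrary switching in Theorem 3 cannot be replaced by a prescribed cyclic order.

**Proposition 9.** *For every $h>1$, there is a planar system with two balanced subsets, a unique solution $e>0$, and $\varepsilon=0$, for which the cyclic rescaled Euler iteration converges to $e$ from all nearby initial values.*

*Proof.* Take a $4\times4$ grid with $e_j=1$. The first subset consists of the four horizontal lines, with weight $1-1/h$, and the sixteen lines of slope $\sqrt2$ through the grid points, with weight $1/h$. The second uses the vertical lines and slope $\sqrt3$ in the same way.

Each oblique line sees one pixel, so the solution is unique. All $s_j^m$ equal one, and $\delta=0$. Every sufficiently thin strip contains at most a quarter of the pixels, so (8) holds for small $w$.

Let $E_1$ and $E_2$ average over rows and columns of the grid. Then

$$
\mathrm{Id}-hP^m=(1-h)E_m,\qquad m=1,2,
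$$

where $P^m$ is the operator (5) of subset $m$. Since $E_2E_1$ vanishes on functions of mean zero, (7) shows that $\Phi^2\circ\Phi^1$ has zero derivative at $e$. □

## 6. Concluding Remarks

For thin straight rays and nondegenerate images, rescaling the total count enlarges the stable step of a multiplicative method satisfying (3) by a factor of at most $2d/(d-1)$, up to the correction in (12). This holds for one subset and under arbitrary switching, and the factor is sharp. With $k$ fixed regions, one subset, and exact data, the best possible Euler step at fine resolution is of order $k^{1/d}$.

The stability results below these limits are local, and we make no claim of convergence from every initial image. We also leave open whether the $k$th eigenvalue of $P$ is at least a constant multiple of $k^{-1/d}$ for every incidence law. This would extend (16) from regional indicator functions to arbitrary $k$-dimensional subspaces.
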